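\documentclass[10pt,journal,onecolumn,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\gauss}{\mathtt{N}}
\newcommand{\markov}{\leftrightarrow}
\newcommand{\defeq}{\triangleq}
\newcommand{\eps}{\epsilon}
\newcommand{\T}{\mathrm{T}}
\newcommand{\St}{\tilde{S}}
\newcommand{\Ft}{\tilde{F}}
\newcommand{\cO}{\mathcal{U}}
\newcommand{\bSi}{\boldsymbol{\Sigma}}
\newcommand{\bLa}{\boldsymbol{\Lambda}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bZ}{\mathbf{Z}}
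\newcommand{\frob}[1]{\|#1\|_\mathrm{F}}

\begin{document}

\title{On the Gaussian Universality of Feature Inner Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a central limit theorem for the inner product of two
independent $k$-dimensional feature vectors with arbitrary
distributions.  After an exchange of messages revealing
$O(\sqrt{k}\log^6 k)$ nats, the conditional distribution of the inner
product is close to Gaussian.  No independence of coordinates,
log-concavity, or higher moment bound is required.  The cost is
governed by the nuclear norm of the modal decomposition, and is
optimal up to the logarithmic factor.  It follows that one
two-dimensional feature serves every inference task about the inner
product, with no weak-dependence assumption.  As an application, we
determine the exact growth rate of Wyner's common information for
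inner product models on the hypercube.  It is linear in the dimension
unless the link function is a mixture of softmax links.
\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} models for inference over large alphabets share
one form.  Two variables $X$ and $Y$, such as a query and a document,
are mapped separately to vectors $f(X)$ and $g(Y)$ of $k$ features,
and all that the model says about the pair is read from the score
$f(X)^\T g(Y)$.  Since the features are learned, there is no reason
for them to be Gaussian, or to be regular in any other way.

Huang, Makur, Wornell, and Zheng \cite{hmwz} showed that under weak
dependence such irregularity is immaterial.  A range of inference
problems then reduce to the second-order statistics of the features,
and are solved by a singular value decomposition (SVD).  In their
analysis, softmax posteriors agree to first order with those of a
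Gaussian mixture, and a local form of Wyner's common information is a
nuclear norm.  These are expansions about independence on a fixed
alphabet.  They leave open how much of the second-order picture
survives when no small parameter is available.

We show that there is a general mechanism behind that picture.  For
arbitrary features, everything in the distribution of the score beyond
its mean and variance can be removed by conditioning on little
information.  The amount needed is, up to logarithms, the nuclear norm
of the score, which is at most $\sqrt{k}$.  By comparison, describing
either feature vector can take order $k$ nats.  The contributions of
the individual sections are the following.

\paragraph*{Section~\ref{sec:modal}} We set up the modal
decomposition of a score, and the exchanges of messages on which we
condition.

\paragraph*{Section~\ref{sec:univ}} We state the main result,
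Proposition~\ref{prop:main}, and show that its cost is optimal up to
logarithms.  We deduce that the conditional mean and variance form a
universal feature, and that a score that is expensive to estimate must
itself be Gaussian.

\paragraph*{Section~\ref{sec:stable}} We prove the main result, by
showing that the score is Gaussian whenever no message can simplify
its spectrum cheaply.

\paragraph*{Section~\ref{sec:common}} We express the common
information of inner product models on the hypercube, to leading
order, as the value of a scalar Gaussian deconvolution problem.

Section~\ref{sec:conc} lists what remains open.

\section{The Modal Decomposition of Scores}
\label{sec:modal}

Let $\mathcal{X}$ and $\mathcal{Y}$ be finite alphabets; none of our
results depends on their sizes.  Logarithms are natural, and auxiliary
variables take finitely many values.  A \emph{score} is a function
$S\colon\mathcal{X}\times\mathcal{Y}\to\reals$.  Its rank as a matrix
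is the least $k$ for which $S(x,y)=f(x)^\T g(y)$ with $k$-dimensional
features.  A \emph{state} is a product distribution $q=\mu\times\nu$.
Zero probabilities are allowed, so the states form a compact set.

Relative to a state $q$, a score has the orthogonal decomposition
\begin{equation}
S(x,y)=m+a(x)+b(y)+\St(x,y),
\label{eq:anova}
\end{equation}
where $m=\E_q S$, $a(x)=\E_\nu S(x,Y)-m$, and $b(y)=\E_\mu S(X,y)-m$.
The SVD of the matrix with entries
$\sqrt{\mu(x)}\,\St(x,y)\sqrt{\nu(y)}$ gives, on the support of $q$,
\begin{equation}
\St(x,y)=\sum_i\sigma_i\,f_i(x)\,g_i(y),\qquad
\sigma_1\ge\sigma_2\ge\dots>0,
\label{eq:modal}
\end{equation}
where the $f_i$ are zero-mean and orthonormal under $\mu$, and the
$g_i$ are zero-mean and orthonormal under $\nu$.  For
$S=P_{X,Y}/(P_XP_Y)$ and $q=P_X\times P_Y$, this is the modal
decomposition that originates with Hirschfeld \cite{hirschfeld} and is
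developed in \cite{hmwz}.

We write $\bSi$ for the diagonal matrix of the $\sigma_i$, and define
\begin{equation*}
V_S(q)\defeq\var_q S,\qquad v_S(q)\defeq\sum_i\sigma_i^2,\qquad
N_S(q)\defeq\sum_i\sigma_i .
\end{equation*}
These are continuous in $q$, and satisfy
\begin{equation}
V_S=v_S+\E a^2+\E b^2,\qquad N_S\le\sqrt{\rank(S)\,V_S}.
\label{eq:norms}
\end{equation}
We need two standard variational properties.

\begin{lemma}
\label{lem:var}
For all functions $\alpha$ and $\beta$,
\begin{equation}
v_S(q)\le\E_q\bigl[(S-\alpha(X)-\beta(Y))^2\bigr].
\label{eq:v-min}
\end{equation}
Moreover, if $q'=\mu'\times\nu'$ is a random state with $\E\mu'=\mu$
and $\E\nu'=\nu$, then
\begin{equation}
\E N_S(q')\le N_S(q).
\label{eq:N-concave}
\end{equation}
\end{lemma}

\begin{IEEEproof}
The first claim is the orthogonality in \eqref{eq:anova}.  For the
second, let $\phi=(\sqrt{\sigma_i}f_i)_i$ and
$\psi=(\sqrt{\sigma_i}g_i)_i$.  The support of $q'$ lies in that of
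$q$, and there the last term of \eqref{eq:anova} relative to $q'$ is
\begin{equation}
(\phi(x)-\E_{\mu'}\phi)^\T(\psi(y)-\E_{\nu'}\psi).
\label{eq:recenter}
\end{equation}
Since $\|\bM_1\bM_2\|_*\le\frac12(\frob{\bM_1}^2+\frob{\bM_2}^2)$, we
have $N_S(q')\le\frac12(\E_{\mu'}\|\phi\|^2+\E_{\nu'}\|\psi\|^2)$.
The mean of the right-hand side is $N_S(q)$.
\end{IEEEproof}

It will matter that \eqref{eq:N-concave} allows $\mu'$ and $\nu'$ to
be dependent.

\begin{definition}[Exchange]
A \emph{message} is the output of a channel applied to $X$ alone or to
$Y$ alone.  An \emph{exchange} is a finite sequence of messages, in
which each channel may depend on the earlier messages.  The sequence
$W$ of outputs is its \emph{transcript}.
\end{definition}

If $(X,Y)$ has distribution $q$, then its conditional distribution
$q_W$ given a transcript is again a state, with
\begin{equation}
\E q_W=q\qquad\text{and}\qquad I(W;X,Y)=H(q)-\E H(q_W).
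\label{eq:cost}
\end{equation}
By Bayes' rule, every representation of $\mu$ as a finite mixture is
produced by a single message about $X$.  We use the notation $q_W$
for any $W$ with $X\markov W\markov Y$.

\section{Gaussian Universality}
\label{sec:univ}

Let $d$ denote the Wasserstein-1 distance between distributions on
$\reals$, and measure the departure of $S$ from Gaussianity under $q$
by
\begin{equation*}
\Delta_S(q)\defeq
d\bigl(\text{law of $S$ under $q$},\ \gauss(\E_qS,V_S(q))\bigr).
\end{equation*}
A Gaussian of zero variance is a point mass.  The function $\Delta_S$
is continuous, and $\Delta_S\le2\sqrt{V_S}$.  The following is the
main result of the paper.  It is proved in Section~\ref{sec:stable}.

\begin{proposition}
\label{prop:main}
For every $\eps>0$ there is a constant $C_\eps$ with the following
property.  Let $X$ and $Y$ be independent, let $S$ be a score with
$\var S\le1$, and let $N=N_S(P_X\times P_Y)$.  Then there is an
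exchange whose transcript $W$ satisfies
\begin{equation}
I(W;X,Y)\le C_\eps(1+N)\log^6(2+N)
\qquad\text{and}\qquad
\E\Delta_S(q_W)\le\eps .
\label{eq:main}
\end{equation}
In particular, if $\rank(S)\le k$, then $I(W;X,Y)$ is at most
\begin{equation*}
R_\eps(k)\defeq C_\eps(1+\sqrt{k})\log^6(2+\sqrt{k}).
\end{equation*}
\end{proposition}

Earlier central limit theorems for inner products restrict the
distributions involved.  Those of Sudakov \cite{sudakov} and Diaconis
and Freedman \cite{df} take one vector to be rotation invariant, as
does that of Klartag \cite{klartag}.  Jiang, Lee, and Vempala
\cite{jlv} treat two log-concave vectors, and relate the Gaussianity
of their inner product to third moments and isoperimetry.  On the
hypercube, Chakrabarti and Regev \cite{cr} proved anticoncentration on
large rectangles.  Anselm, Ding, Gilboa, and Grewal
\cite[Lemma~4.3]{adgg} recently extracted an independent,
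asymptotically Gaussian component when both vectors have min-entropy
deficiency $o(k)$.  For restrictions of Gaussian measure, related
decompositions appear in \cite{gstw,wang}.

For arbitrary distributions, inexpensive conditioning is known to
control covariances \cite{rt,eldan20}.  Proposition~\ref{prop:main}
controls the whole distribution of the score.  For a two-valued score,
being nearly Gaussian means being nearly constant.  The proposition
then reduces to an average-case form of the square-root bound of
Lovett \cite{lovett}, and we claim nothing new in that case.

\subsection{Universal Features Without Weak Dependence}

The result applies to dependent variables through any latent variable
that explains their dependence.

\begin{corollary}
\label{cor:refine}
Let $(X,Y)$ have any joint distribution, let $S$ have rank at most $k$
and variance at most 1, and let $X\markov W_0\markov Y$.  Then $W_0$
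can be extended by a transcript to a variable $W$ with
$X\markov W\markov Y$,
\begin{equation*}
I(W;X,Y)\le I(W_0;X,Y)+R_\eps(k),
\qquad\text{and}\qquad \E\Delta_S(q_W)\le\eps .
\end{equation*}
\end{corollary}

\begin{IEEEproof}
Apply Proposition~\ref{prop:main} to $S/\sqrt{V_S(q_{W_0})}$ in each
state $q_{W_0}$ of positive variance, and use
$\E\sqrt{V_S(q_{W_0})}\le1$.
\end{IEEEproof}

Consider any decision problem whose loss is a 1-Lipschitz function of
$S$ for each action.  Replacing the conditional law of $S$ by the
matching Gaussian changes the conditional risk of every action by at
most $\Delta_S(q_W)$.  Hence decisions based only on
\begin{equation*}
\bigl(\E[S\mid W],\ \var(S\mid W)\bigr)
\end{equation*}
come within $2\eps$ of the best risk attainable from $W$, and so also
of the best attainable from $W_0$.  This two-dimensional feature is
chosen before the task is known, and in that sense is universal.

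There is also a central limit theorem with no conditioning in its
conclusion.  Let
\begin{equation*}
\rho(R)\defeq\inf\bigl\{\E\sqrt{\var(S\mid W)}\colon
X\markov W\markov Y,\ I(W;X,Y)\le R\bigr\}
\end{equation*}
be the least residual standard deviation attainable with $R$ nats.

\begin{corollary}
\label{cor:clt}
Let $S$ have mean 0, variance 1, and rank at most $k$.  If
$X\markov W_0\markov Y$ and $I(W_0;X,Y)\le R$, then
\begin{equation*}
\E\,d\bigl(P_{S|W_0},\gauss(0,1)\bigr)
\le\eps+\sqrt{2-2\rho(R+R_\eps(k))}.
\end{equation*}
\end{corollary}

\begin{IEEEproof}
Take $W$ from Corollary~\ref{cor:refine}, and let $M$ and $V$ be the
mean and variance of $S$ given $W$.  The squared distance between
$\gauss(M,V)$ and $\gauss(0,1)$ is at most $M^2+(\sqrt{V}-1)^2$, whose
mean is $2-2\E\sqrt{V}$.  Now use the triangle inequality and the
convexity of $d$.
\end{IEEEproof}

For independent $X$ and $Y$ we can take $W_0$ constant.  Thus a score
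whose standard deviation cannot be appreciably reduced with
$R_\eps(k)$ nats is itself nearly Gaussian.

\subsection{Optimality of the Square Root}

Let $u$ be the uniform distribution on $\{\pm1\}^n\times\{\pm1\}^n$,
and let $S_n(x,y)\defeq x^\T y/\sqrt{n}$.  With $H_\mathrm{b}$ the
binary entropy function, define
\begin{equation}
r(s)\defeq\log2-H_\mathrm{b}\Bigl(\frac{1+\sqrt{1-s}}{2}\Bigr)
=\sum_{j\ge1}\frac{(1-s)^j}{2j(2j-1)},\qquad 0\le s\le1,
\label{eq:r}
\end{equation}
and $r(s)\defeq0$ for $s>1$.  This is the quadratic rate-distortion
function of a fair sign.  It is continuous, convex, and nonincreasing.
The next two statements are proved in Appendix~\ref{app:univ}.

\begin{lemma}
\label{lem:cube}
Every state $q$ on $\{\pm1\}^n\times\{\pm1\}^n$ satisfies
$D(q\|u)\ge n\,r(V_{S_n}(q))$.
\end{lemma}

\begin{proposition}
\label{prop:optimal}
Under $u$, the score $S=(S_n^2-1)/\sqrt2$ has variance at most 1, rank
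$k=\binom{n}{2}$, and $N_S(u)=(n-1)/\sqrt2$.  There are
$\eps_0,c_0>0$ such that, for all large $n$, every $W$ with
$X\markov W\markov Y$ and $\E\Delta_S(q_W)\le\eps_0$ has
$I(W;X,Y)\ge c_0n$.
\end{proposition}

So the cost in Proposition~\ref{prop:main} cannot be lowered to $o(N)$
or to $o(\sqrt{k})$, even if $W$ need not be a transcript.

\section{The Local Geometry of Stable States}
\label{sec:stable}

We construct the exchange by decreasing a potential, as in the proof
of the weak regularity lemma \cite{fk}.  The three lemmas and the
proposition of this section are proved in Appendix~\ref{app:stable}.

\begin{definition}[Stable State]
Let $G$ be a continuous function of the state.  A state is
\emph{$G$-stable} if no single message lowers the expected value of
$G$.
\end{definition}

\begin{lemma}
\label{lem:stabilize}
Let $\cO$ be an open set containing all $G$-stable states, and let
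$\theta>0$.  From any state $q$ there is an exchange with
$\E G(q_W)\le G(q)$ and $\pr\{q_W\notin\cO\}\le\theta$.
\end{lemma}

\subsection{Two Spectral Potentials}

The first potential is the nuclear norm.  Testing its stability
against weakly informative messages, which are the local attributes of
\cite{hmwz}, bounds third moments.

\begin{lemma}
\label{lem:third}
Let $F$ be a score, let $K>0$, and let $q$ be $(KN_F-H)$-stable.  Then
the singular values of $F$ under $q$ are at most $1/K$, and
\begin{equation}
\bigl|\E_q\Ft^3\bigr|\le\frac{12\,v_F(q)}{K},\qquad
\bigl|\E_q[\Ft^2\alpha]\bigr|\le\frac2K\sqrt{v_F(q)\,\E_q\alpha^2}
\label{eq:third}
\end{equation}
for every zero-mean function $\alpha$ of $X$ alone or of $Y$ alone.
\end{lemma}

The second potential is a form of spectral entropy:
\begin{equation}
\Phi(q)\defeq V_S(q)+\sum_i\eta(\sigma_i^2),\qquad
\eta(z)\defeq z\log(1+1/z),\quad\eta(0)\defeq0.
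\label{eq:Phi}
\end{equation}
Its stability makes the covariances of the features hard to change.

\begin{lemma}
\label{lem:rigid}
Let $T>0$ and $L\ge1$, and let $q=\mu\times\nu$ be $(T\Phi-H)$-stable
with $V_S(q)\le L$.  Then $V_S(q)-v_S(q)\le2/T$.  Moreover, let $\mu'$
be a finitely valued random distribution with mean $\mu$, and let
$\bLa$ be the covariance matrix of $(\sigma_if_i(X))_i$ under $\mu'$.
Then
\begin{equation}
\E\frob{\bLa^{1/2}-\bSi}^2\le\frac{90L^2}{T}\bigl(H(\mu)-\E H(\mu')\bigr).
\label{eq:rigid}
\end{equation}
The same holds for $\nu$ and the features $g_i$.
\end{lemma}

\subsection{Stable States Are Gaussian}

\begin{proposition}
\label{prop:stable}
For every $L\ge1$ and $\eps>0$ there is a $\zeta\in(0,1/4]$ with the
following property.  Given $N_0\ge1$, let
\begin{equation}
J\defeq\lceil\zeta^{-1}\log(2+N_0)\rceil,\qquad
T\defeq\zeta^{-3}J^5N_0.
\label{eq:JT}
\end{equation}
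Then for every score $S$, every $(T\Phi-H)$-stable state $q$ with
$V_S(q)\le L$ and $N_S(q)\le N_0$ has $\Delta_S(q)<\eps$.
\end{proposition}

The plan of the proof is as follows.  A distribution is Gaussian if
exponential tilting leaves its variance unchanged.  Tilting $q$ by
$e^{\lambda S}$ can be realized by perturbing $\mu$ and $\nu$ with
common noise, at an entropy cost proportional to the nuclear norm.
This is a discrete form of the Hubbard--Stratonovich transformation
\cite{hubbard}, run as a stochastic localization \cite{eldan13}.  It
is close in spirit to the amplification step in \cite{lovett}.  Along
the tilt we restore nuclear norm stability after each step, so that by
Lemma~\ref{lem:third} the variance cannot rise.  The entropy spent is
small compared with $T$, so by Lemma~\ref{lem:rigid} the variance
cannot fall either.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:main}]
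Assume $\eps\le1$, and let $q=P_X\times P_Y$, $L=48/\eps^2$, and
$N_0=L(1+N)$.  Take $T$ from Proposition~\ref{prop:stable}, with
$\eps/2$ in place of $\eps$.  The open set
\begin{equation*}
\cO=\{V_S>L\}\cup\{N_S>N_0\}\cup\{\Delta_S<\eps/2\}
\end{equation*}
contains all $(T\Phi-H)$-stable states.  Let $W$ be given by
Lemma~\ref{lem:stabilize} with $\theta=1/L$.  Since
$\E V_S(q_W)\le1$ and $\E N_S(q_W)\le N$, we have
$\pr\{\Delta_S(q_W)\ge\eps/2\}\le3/L$.  The Cauchy--Schwarz inequality
and $\Delta_S\le2\sqrt{V_S}$ then give
$\E\Delta_S(q_W)\le\eps/2+2\sqrt{3/L}=\eps$.

Since $\Phi\ge0$, it follows from \eqref{eq:cost} that
$I(W;X,Y)\le T\Phi(q)$.  With $v=v_S(q)\le1$, Jensen's inequality with
weights $\sigma_i^2/v$ gives
\begin{equation*}
\sum_i\eta(\sigma_i^2)\le2\sum_i\sigma_i^2\log(1+1/\sigma_i)
\le2v\log(1+N/v)\le2\log(1+N).
\end{equation*}
(If $v=0$, the sum is empty.)  Hence $I(W;X,Y)\le T(1+2\log(1+N))$,
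which with \eqref{eq:JT} yields \eqref{eq:main}.  The final claim
follows from \eqref{eq:norms}.
\end{IEEEproof}

\section{Common Information Beyond Weak Dependence}
\label{sec:common}

Wyner's common information \cite{wyner} is
\begin{equation*}
C(X,Y)\defeq\min_{W\colon X\markov W\markov Y}I(W;X,Y).
\end{equation*}
It is known explicitly for few sources; see \cite{yt,sg}.  In
\cite[Section~V-F]{hmwz}, a restricted version is shown to equal the
nuclear norm of the modal decomposition to first order.  Using
Corollary~\ref{cor:refine}, we can carry out the unrestricted
minimization for a family of models whose dependence does not vanish.

Let $\gamma_s$ be the density of $\gauss(0,s)$.  A \emph{link} is a
continuous function $h\colon\reals\to(0,\infty)$ with
$\int h\gamma_1=1$ and $|\log h(t)|\le c(1+|t|)$ for some $c$.  It
defines a pair $(X^n,Y^n)$ with distribution
\begin{equation}
P_n(x,y)\propto h\bigl(x^\T y/\sqrt{n}\bigr),\qquad x,y\in\{\pm1\}^n.
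\label{eq:model}
\end{equation}
The marginals are uniform, and the mutual information stays bounded as
$n\to\infty$.  Let $\mathcal{M}(h)$ be the set of distributions of
pairs $(M,V)\in\reals\times[0,\infty)$ for which $M+\sqrt{V}Z$ has
density $h\gamma_1$, where $Z\sim\gauss(0,1)$ is independent of
$(M,V)$.  Both results below are proved in Appendix~\ref{app:common}.

\begin{proposition}
\label{prop:common}
For every link $h$, with $r$ as in \eqref{eq:r},
\begin{equation}
\lim_{n\to\infty}\frac1n\,C(X^n,Y^n)=\min_{\mathcal{M}(h)}\E\,r(V).
\label{eq:common}
\end{equation}
\end{proposition}

In words, we write the limiting law of the score as a Gaussian
mixture, and pay $r(V)$ nats per coordinate for a component of
variance $V$.  The softmax links $e^{mt-m^2/2}$ are those with a
single component of unit variance.

\begin{corollary}
\label{cor:softmax}
If a link has the form $h(t)=\E\,e^{Mt-M^2/2}$ for a random variable
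$M$, then $C(X^n,Y^n)=O(\sqrt{n})$.  For every other link, the limit
\eqref{eq:common} is positive.
\end{corollary}

Since $N_{S_n}(u)=\sqrt{n}$, common information is bounded by a
multiple of the nuclear norm of the score exactly for mixtures of
softmax links.  For the logistic link $h(t)=2/(1+e^{-t})$, which is
not convex, it is linear in $n$.  The same is true of
$h(t)=1+\delta\sin t$ for every fixed $\delta\in(0,1)$, although every
probability in \eqref{eq:model} is then within a factor $1\pm\delta$
of its value under independence.

\section{Concluding Remarks}
\label{sec:conc}

Second-order analysis of features can be justified in two ways.  One is
weak dependence, as in \cite{hmwz}.  The other, established here, is
an information budget somewhat larger than the nuclear norm.  Three
questions remain.  We do not know whether the logarithmic factor in
\eqref{eq:main} can be removed.  Our constant $C_\eps$ comes from a
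compactness argument, and its true growth as $\eps\to0$ is open.
Finally, the exchange is only shown to exist; finding it efficiently
from samples is a separate problem.

\appendices

\section{Appendices for Section~\ref{sec:univ}}
\label{app:univ}

\subsection{Proof of Lemma~\ref{lem:cube}}

We expose the two vectors in opposite orders, a device familiar from
direct sum arguments \cite{bbcr}.  Under $q$, let
\begin{equation*}
\xi_i=X_i-\E[X_i\mid X_{<i}],\qquad
\xi_i'=Y_i-\E[Y_i\mid Y_{>i}],
\end{equation*}
with variances $s_i$ and $s_i'$.  The products $\xi_i\xi_i'$ are
zero-mean and orthogonal, with variances $s_is_i'$.  Since
$\E[X_l\xi_i]=0$ for $l<i$ and $\E[Y_l\xi_i']=0$ for $l>i$, we have
$\E[S_n\xi_i\xi_i']=s_is_i'/\sqrt{n}$.  Bessel's inequality gives
$V_{S_n}(q)\ge\frac1n\sum_is_is_i'$.

Next, $r(ss')\le r(s)+r(s')$ on $[0,1]^2$.  Indeed, the function
$t\mapsto r(e^{-t})$ vanishes at 0, and with $s=e^{-t}$ its derivative
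is
\begin{equation*}
-s\,r'(s)=\frac12\Bigl[1-\sum_{j\ge1}(1-s)^j
\Bigl(\frac1{2j-1}-\frac1{2j+1}\Bigr)\Bigr].
\end{equation*}
This decreases in $t$, so the function is concave and hence
subadditive.

A sign of variance $s$ has divergence $r(s)$ from a fair sign.  The
chain rule, together with the convexity and monotonicity of $r$,
therefore gives
\begin{equation*}
D(q\|u)\ge\sum_i\bigl(r(s_i)+r(s_i')\bigr)\ge\sum_ir(s_is_i')
\ge n\,r(V_{S_n}(q)).
\end{equation*}
\hfill\IEEEQED

\subsection{Proof of Proposition~\ref{prop:optimal}}

The stated parameters follow from
$S=(\sqrt2/n)\sum_{i<j}x_ix_jy_iy_j$.  If the second claim fails, then
along a sequence $n\to\infty$ there are $W_n$ with
$X\markov W_n\markov Y$, $I(W_n;X,Y)=o(n)$, and
$\E\Delta_S(q_{W_n})\to0$.

Since $r(s)\ge(1-\sqrt{s})/2$ and $I(W;X,Y)=\E D(q_W\|u)$,
Lemma~\ref{lem:cube} shows that the score $S_n$ has
$\rho(R)\ge1-2R/n$.  As $R_\eps(n)=o(n)$ for each $\eps$,
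Corollary~\ref{cor:clt} gives $\E\,d(P_{S_n|W_n},\gauss(0,1))\to0$.
We can thus choose values $w_n$ for which both this distance and
$\Delta_S(q_{w_n})$ tend to 0.  Given $w_n$, the law of $S$ converges
weakly to that of $(Z^2-1)/\sqrt2$ with $Z\sim\gauss(0,1)$.  This law
is then a weak limit of Gaussians, and so is Gaussian, a
contradiction.\hfill\IEEEQED

\section{Appendices for Section~\ref{sec:stable}}
\label{app:stable}

\subsection{Proof of Lemma~\ref{lem:stabilize}}

For a fixed channel, the expected value of $G$ after the message is a
continuous function of the state.  The complement of $\cO$ is compact
and contains no stable state.  Hence there is a $c>0$ such that at
every state outside $\cO$ some message lowers the expected value of
$G$ by at least $c$.  Send such messages until the state is in $\cO$
or $l$ messages have been sent.  The expected value of $G$ does not
increase, and
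$cl\,\pr\{q_W\notin\cO\}\le\max G-\min G$.  Take $l$
large.\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:third}}

Let \eqref{eq:modal} now denote the decomposition of $F$, and let
$\alpha(X)$ have mean 0 and variance 1.  Put $c_i=\E[f_i\alpha]$ and
$C_{ij}=\E[f_if_j\alpha]$.  For small $t$, consider the message that
produces $\mu_\pm=(1\pm t\alpha)\mu$ with equal probabilities.  It
lowers the expected entropy by $t^2/2+O(t^4)$.  Moreover,
\begin{equation*}
N_F(\mu_\pm\times\nu)=\tr(\bSi^2+\bZ_\pm)^{1/2},\qquad
\bZ_\pm=\bSi(\pm t\mathbf{C}-t^2\mathbf{c}\mathbf{c}^\T)\bSi .
\end{equation*}
For symmetric $\bZ$ we have the Taylor expansion
\begin{equation*}
\tr(\bSi^2+\bZ)^{1/2}=\tr\bSi+\frac12\sum_i\frac{Z_{ii}}{\sigma_i}
-\frac14\sum_{i,j}\frac{Z_{ij}^2}{\sigma_i\sigma_j(\sigma_i+\sigma_j)}
+O(\frob{\bZ}^3).
\end{equation*}
Averaging over the sign and letting $t\to0$, stability yields
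\begin{equation*}
2\sum_i\sigma_ic_i^2+
\sum_{i,j}\frac{\sigma_i\sigma_j}{\sigma_i+\sigma_j}\,C_{ij}^2
\le\frac2K .
\end{equation*}
The choice $\alpha=f_1$ gives $\sigma_1\le1/K$.  For general $\alpha$
we get
\begin{equation}
\sum_{i,j}\min\{\sigma_i,\sigma_j\}\,\E[f_if_j\alpha]^2\le\frac4K .
\label{eq:hess}
\end{equation}
The same holds for the $g_i$.

When $\sigma_l$ is the largest of $\sigma_i,\sigma_j,\sigma_l$, we
have $\sigma_i\sigma_j\sigma_l\le\sigma_l^2\min\{\sigma_i,\sigma_j\}$.
Hence, by symmetry and \eqref{eq:hess} with $\alpha=f_l$,
\begin{equation*}
\sum_{i,j,l}\sigma_i\sigma_j\sigma_l\,\E[f_if_jf_l]^2
\le3\sum_l\sigma_l^2\cdot\frac4K=\frac{12\,v_F}{K}.
\end{equation*}
Since
$\E\Ft^3=\sum_{i,j,l}\sigma_i\sigma_j\sigma_l\E[f_if_jf_l]\E[g_ig_jg_l]$,
the Cauchy--Schwarz inequality gives the first bound in
\eqref{eq:third}.  For the second,
\begin{equation*}
\bigl|\E[\Ft^2\alpha]\bigr|=\Bigl|\sum_i\sigma_i^2C_{ii}\Bigr|
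\le\Bigl(\sum_i\sigma_i^3\Bigr)^{1/2}
\Bigl(\sum_i\sigma_iC_{ii}^2\Bigr)^{1/2}\le\frac{2\sqrt{v_F}}{K},
\end{equation*}
where the last step uses $\sigma_1\le1/K$ and
\eqref{eq:hess}.\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:rigid}}

We have $\eta'\ge0$ and $\eta''(z)=-1/(z(1+z)^2)$.  For $z\ge0$ and
$0<w\le L$, we claim that
\begin{equation}
\beta(z,w)\defeq\eta(w)+\eta'(w)(z-w)-\eta(z)
=\int_w^z\frac{z-t}{t(1+t)^2}\,\mathrm{d}t
\ge\frac{(\sqrt{z}-\sqrt{w})^2}{90L^2}.
\label{eq:bregman}
\end{equation}
If $z\le2L$, use $1+t\le3L$ and
$z\log(z/w)-z+w\ge(\sqrt{z}-\sqrt{w})^2$.  If $z>2L$, the interval
$[L,3L/2]$ contributes at least $(z/4)\log(3/2)/(9L^2)\ge z/(90L^2)$.

The squared singular values of $S$ under $\mu'\times\nu$ are the
nonzero eigenvalues of $\bLa$.  Write
$\bLa=\sum_iz_i\mathbf{u}_i\mathbf{u}_i^\T$ with orthonormal
$\mathbf{u}_i=(u_{ij})_j$.  Then
\begin{align}
\tr\eta(\bSi^2)-\E\tr\eta(\bLa)
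&\ge\E\tr\bigl[\eta(\bSi^2)+\eta'(\bSi^2)(\bLa-\bSi^2)-\eta(\bLa)\bigr]
\label{eq:totalcov}\\
&=\E\sum_{i,j}u_{ij}^2\,\beta(z_i,\sigma_j^2)
\ \ge\ \frac{\E\frob{\bLa^{1/2}-\bSi}^2}{90L^2},
\label{eq:klein}
\end{align}
where \eqref{eq:totalcov} uses $\E\bLa\preceq\bSi^2$ and $\eta'\ge0$,
and \eqref{eq:klein} uses \eqref{eq:bregman}.  By this and the law of
total variance, neither term of \eqref{eq:Phi} increases on average
under a message.  Stability therefore bounds the expected decrease of
each term by $1/T$ times that of the entropy.  For the second term
this is \eqref{eq:rigid}.

For the first term, take the message producing $(1\pm ta)\mu$ with
equal probabilities, where $a$ is as in \eqref{eq:anova} and $t$ is
small.  It lowers the expected variance by $t^2(\E a^2)^2$.  It lowers
the expected entropy by at most $t^2\,\E a^2$, because KL divergence
is at most $\chi^2$-divergence.  Hence $\E a^2\le1/T$, and likewise
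$\E b^2\le1/T$.  Now use \eqref{eq:norms}.\hfill\IEEEQED

\subsection{Proof of Proposition~\ref{prop:stable}}

Fix $\zeta\in(0,1/4]$, and a state $q=\mu\times\nu$ as in the
statement.  Restrict the alphabets to its support, assume $\E_qS=0$,
and write $v=v_S(q)$.  Throughout, $\sigma_i,f_i,g_i$ for
$i=1,\dots,k$ refer to $q$, and $\phi,\psi$ are as in the proof of
Lemma~\ref{lem:var}.  If $k=0$, then $V_S(q)\le2/T\le2\zeta$ and there
is nothing to prove, so let $k\ge1$.

We use a step size $\delta=1/n$, which will tend to 0 with everything
else fixed.  Constants in $O(\cdot)$ depend only on $L$.  Those in
$O_*(\cdot)$ may depend on anything except $\delta$ and the step
number.

\subsubsection*{Step 1 (Dyadic blocks)}
Let $\tau=2^{-J}\sqrt{L}$.  Block 0 consists of the $i$ with
$\sigma_i\le\tau$.  For $1\le j\le J$, block $j$ consists of those with
$2^{j-1}\tau<\sigma_i\le2^j\tau$.  Let $S^j$ be the part of the sum
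\eqref{eq:modal} belonging to block $j$, and let $v^j=v_{S^j}(q)$.
Since $N_0\le e^{J/4}$ and $J\ge1/\zeta$,
\begin{equation}
(J+1)\,v^0\le(J+1)\,\tau N_0=O(\zeta).
\label{eq:tail}
\end{equation}

Let $K=J^2/\zeta$, and let $G=K\sum_FN_F-H$, where $F$ runs over the
$2J+3$ scores $S$ and $S\pm S^j$.  Note that
$\sum_FN_F(q)=(2J+3)N_S(q)$.  By \eqref{eq:N-concave}, a $G$-stable
state is $(KN_F-H)$-stable for each such $F$.  Relative to any state
$p$, in the notation of \eqref{eq:anova},
\begin{align*}
\E_p[\St(S-m)^2]&=\E_p\St^3+2\E_p[\St^2(a+b)]+2\E_p[\St ab],\\
6\,\E_p[\St(\St^j)^2]&=\E_p(\St+\St^j)^3+\E_p(\St-\St^j)^3-2\E_p\St^3 .
\end{align*}
Hence Lemma~\ref{lem:third} shows that every $G$-stable $p$ satisfies
\begin{equation}
\bigl|\E_p[\St(S-m)^2]\bigr|\le\frac{16V_S(p)}{K},\qquad
\bigl|\E_p[\St(\St^j)^2]\bigr|\le\frac{8v_S(p)+4v_{S^j}(p)}{K}
\label{eq:drift}
\end{equation}
for all $j$.  Let $\cO$ be the open set of states at which all these
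inequalities are strict once $\delta$ is added to their right-hand
sides.  To \emph{stabilize} a state means to apply
Lemma~\ref{lem:stabilize} with this $G$ and $\cO$, and with
$\theta=\delta$.

\subsubsection*{Step 2 (The tilting process)}
We define random states $p_t=\mu_t\times\nu_t$ for $t=0,\dots,n$.
They are used only in the analysis.  Obtain $p_0$ by stabilizing $q$.
Given $p_t$, draw a uniform index $i\in\{1,\dots,k\}$ and an
independent fair sign $\xi$, and form
\begin{equation}
\mu'=\bigl(1+\xi\sqrt{\delta k}\,(\phi_i-\E_{\mu_t}\phi_i)\bigr)\mu_t,
\qquad
\nu'=\bigl(1+\xi\sqrt{\delta k}\,(\psi_i-\E_{\nu_t}\psi_i)\bigr)\nu_t .
\label{eq:step}
\end{equation}
These are distributions when $\delta$ is small.  Obtain $p_{t+1}$ by
stabilizing $\mu'\times\nu'$.  The process has finitely many outcomes,
and $\E\mu_t=\mu$ and $\E\nu_t=\nu$ for all $t$.

Let $\St_t$ and $\St^j_t$ denote the last term of \eqref{eq:anova} for
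$S$ and $S^j$ relative to $p_t$.  Let $\E_t$ denote expectation over
the history up to $p_t$ and over $(X,Y)\sim p_t$.  By
\eqref{eq:recenter}, the conditional mean of $\mu'\times\nu'$ is
$(1+\delta\St_t)p_t$, and by \eqref{eq:cost} stabilizing preserves
this mean.  So for any function $\omega(x,y)$ determined by the
history up to $p_t$,
\begin{equation}
\E_{t+1}\,\omega=\E_t\bigl[(1+\delta\St_t)\,\omega\bigr].
\label{eq:tilt}
\end{equation}

By \eqref{eq:N-concave}, the step \eqref{eq:step} does not increase
any $N_F$ on average.  Bounding KL divergence by $\chi^2$-divergence,
it lowers the expected entropy by at most
\begin{equation*}
\delta\,\E\bigl[\E_{\mu_t}\|\phi\|^2+\E_{\nu_t}\|\psi\|^2\bigr]
=2\delta N_S(q).
\end{equation*}
Stabilizing does not increase $G$ on average.  Hence
$\E G(p_t)\le G(q)+2N_0$, and so
\begin{equation*}
H(q)-\E H(p_t)\le\bigl(K(2J+3)+2\bigr)N_0\le5KJN_0
=5\,T\zeta^2/J^2 .
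\end{equation*}
The left-hand side is the sum of the nonnegative entropy losses of the
two marginals.  Write the covariance matrices of $(\sigma_if_i)_i$
under $\mu_t$ and of $(\sigma_ig_i)_i$ under $\nu_t$ as
$(\bSi+\bA_t)^2$ and $(\bSi+\bB_t)^2$, using positive semidefinite
square roots.  Then Lemma~\ref{lem:rigid} gives
\begin{equation}
\E\frob{\bA_t}^2+\E\frob{\bB_t}^2=O(\zeta^2/J^2).
\label{eq:AB}
\end{equation}

\subsubsection*{Step 3 (The variances do not rise)}
Let $c_t=\delta\sum_{l<t}v_S(p_l)$ and $U_t=\E_t(S-c_t)^2$.  Then
$U_0=V_S(q)$ and $\E V_S(p_t)\le U_t$.  With $m_t=\E_{p_t}S$, it
follows from \eqref{eq:tilt} that
\begin{align*}
U_{t+1}
&=U_t+\delta\,\E_t\bigl[\St_t(S-c_t)^2-2v_S(p_t)(S-c_t)\bigr]+O_*(\delta^2)\\
&=U_t+\delta\,\E_t\bigl[\St_t(S-m_t)^2\bigr]+O_*(\delta^2)\\
&\le(1+16\delta/K)\,U_t+O_*(\delta^2).
\end{align*}
The second line uses $\E_{p_t}\St_t=0$ and
$\E_{p_t}[\St_tS]=v_S(p_t)$.  The third uses that $p_t\in\cO$ with
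probability at least $1-\delta$.  Since $V_S(q)\le v+2/T$, we obtain
\begin{equation}
U_t\le v+O(\zeta)+O_*(\delta).
\label{eq:U}
\end{equation}

Similarly, let $w^j_t=\E v_{S^j}(p_t)$.  By \eqref{eq:v-min} we have
$w^j_0\le v^j$, and
\begin{equation*}
w^j_{t+1}\le\E_{t+1}(\St^j_t)^2
=w^j_t+\delta\,\E_t\bigl[\St_t(\St^j_t)^2\bigr]
\le w^j_t+\frac{\delta}{K}(8U_t+4w^j_t)+O_*(\delta^2).
\end{equation*}
Therefore
\begin{equation}
w^j_t\le v^j+O(1/K)+O_*(\delta).
\label{eq:w}
\end{equation}

\subsubsection*{Step 4 (The variance does not fall)}
Fix $t$ and omit it from $\bA_t$ and $\bB_t$.  Let $\bP^j$ be the
coordinate projection onto block $j$, and put
\begin{equation*}
\bM^j=(\bSi+\bA)\,\bSi^{-1}\bP^j\,(\bSi+\bB).
\end{equation*}
The columns of $\bSi+\bA$ have the same Gram matrix as the functions
$\sigma_i(f_i-\E_{\mu_t}f_i)$ in $L^2(\mu_t)$, and similarly for
$\bSi+\bB$.  So
\begin{equation*}
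v_{S^j}(p_t)=\frob{\bM^j}^2\qquad\text{and}\qquad
v_S(p_t)=\Bigl\|\sum_j\bM^j\Bigr\|_\mathrm{F}^2 .
\end{equation*}
With $i$ and $l$ running over block $j$,
\begin{equation*}
\tr(\bSi\bP^j\bM^j)=v^j+\sum_i\sigma_i(A_{ii}+B_{ii})
+\sum_{i,l}\frac{\sigma_l}{\sigma_i}A_{li}B_{il}.
\end{equation*}
For $j\ge1$ the ratios $\sigma_l/\sigma_i$ are at most 2.  Expanding
the squares and applying the Cauchy--Schwarz inequality, we get
\begin{equation*}
\sum_{j\ge1}\frob{\bM^j-\bSi\bP^j}^2
\le\sum_{j\ge1}\bigl(v_{S^j}(p_t)-v^j\bigr)
+2\sqrt{L}\,(\frob{\bA}+\frob{\bB})+4\frob{\bA}\frob{\bB}.
\end{equation*}
For block 0, $\frob{\bM^0-\bSi\bP^0}^2\le2v_{S^0}(p_t)+2v^0$.
Combining these with \eqref{eq:tail}, \eqref{eq:AB}, and \eqref{eq:w},
\begin{equation*}
\E\Bigl\|\sum_j\bM^j-\bSi\Bigr\|_\mathrm{F}^2
\le(J+1)\,O\Bigl(\frac{J}{K}+\frac{\zeta}{J}+v^0\Bigr)+O_*(\delta)
=O(\zeta)+O_*(\delta).
\end{equation*}
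From now on, take $\delta$ small enough that the $O_*(\delta)$ terms
here and in \eqref{eq:U} are at most $\zeta$.  Since
$\frob{\bSi}^2=v$, it follows that
\begin{equation}
\E|v_S(p_t)-v|=O(\sqrt\zeta)\qquad\text{and}\qquad
\E|c_t-t\delta v|=O(\sqrt\zeta).
\label{eq:v-const}
\end{equation}
By the orthogonality in \eqref{eq:anova},
$\E_t(S-\St_t-c_t)^2=U_t-\E v_S(p_t)$.  This is $O(\sqrt\zeta)$ by
\eqref{eq:U} and \eqref{eq:v-const}.  Hence, for all $t\le n$,
\begin{equation}
\E_t\bigl|S-\St_t-t\delta v\bigr|=O(\zeta^{1/4}).
\label{eq:key}
\end{equation}

\subsubsection*{Step 5 (The Laplace transform)}
Fix $R\ge1$ and a rational $\lambda\in[0,1]$, and choose $n$ so that
$\lambda n$ is an integer.  For $0\le t\le\lambda n$, let
\begin{equation*}
\omega_t=\mathbf{1}_{|S|\le R}\,
\exp\bigl\{(\lambda-t\delta)S-(\lambda^2-t^2\delta^2)\,v/2\bigr\}
\in[0,e^R].
\end{equation*}
Since $\omega_{t+1}=\omega_t\,(1-\delta(S-t\delta v))+O_*(\delta^2)$,
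\eqref{eq:tilt} gives
\begin{equation*}
\E_{t+1}\omega_{t+1}-\E_t\omega_t
=-\delta\,\E_t\bigl[\omega_t\,(S-\St_t-t\delta v)\bigr]+O_*(\delta^2).
\end{equation*}
At $t=\lambda n$ we have $\omega_t=\mathbf{1}_{|S|\le R}$.  Its mean
is $1-O(1/R)$, because $\E_t|S|\le\sqrt{U_t}+\E c_t=O(1)$.  Summing
over $t$, using \eqref{eq:key}, and letting $\delta\to0$, we obtain
\begin{equation}
\Bigl|\E_q\bigl[\mathbf{1}_{|S|\le R}\,e^{\lambda S-\lambda^2v/2}\bigr]-1\Bigr|
=O\bigl(e^R\zeta^{1/4}+1/R\bigr).
\label{eq:laplace}
\end{equation}
By continuity this holds for all $\lambda\in[0,1]$.

Now suppose the proposition fails for some $L$ and $\eps$.  Then there
is a sequence of instances with $\zeta\to0$ and $\Delta_S(q)\ge\eps$.
The laws of $S$ have mean 0 and variance at most $L$.  Along a
subsequence they converge weakly to a law $P$, and $v$ converges to
some $v_\infty$, as does $V_S(q)$.  Pass to the limit in
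\eqref{eq:laplace} for $R$ with $P\{\pm R\}=0$, and then let
$R\to\infty$.  By monotone convergence,
\begin{equation*}
\int e^{\lambda z}\,P(\mathrm{d}z)=e^{\lambda^2v_\infty/2},\qquad
0\le\lambda\le1 .
\end{equation*}
A Laplace transform that is finite on an interval determines the law,
so $P=\gauss(0,v_\infty)$.  Weak convergence with bounded second
moments implies convergence in $d$.  Thus $\Delta_S(q)\to0$ along the
subsequence, a contradiction.\hfill\IEEEQED

\section{Appendices for Section~\ref{sec:common}}
\label{app:common}

\subsection{Proof of Proposition~\ref{prop:common}}

Under $u$, the variables $S_n$ are uniformly sub-Gaussian and converge
in law to $\gauss(0,1)$.  By the growth condition on $h$, we therefore
have $\E_uh(S_n)\to1$ and $D(P_n\|u)=O(1)$.  Under $P_n$, the law of
$S_n$ converges weakly to $h\gamma_1$, with bounded second moments.
Whenever $X^n\markov W\markov Y^n$,
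\begin{equation}
I(W;X^n,Y^n)=\E D(q_W\|u)-D(P_n\|u).
\label{eq:IW}
\end{equation}
The set $\mathcal{M}(h)$ is nonempty, since we can take $V=0$.  It is
weakly closed, and it is tight because $\E[M^2+V]$ is fixed.  So the
minimum in \eqref{eq:common} is attained.

\subsubsection*{Converse}
Let $W_0$ attain $C(X^n,Y^n)$.  Apply Corollary~\ref{cor:refine} to a
fixed multiple of $S_n$, with $\eps\to0$ slowly enough that
$R_\eps(n)=o(n)$.  Let $M_n$ and $V_n$ be the mean and variance of
$S_n$ given the resulting $W$.  By \eqref{eq:IW} and
Lemma~\ref{lem:cube},
\begin{equation*}
C(X^n,Y^n)\ge n\,\E\,r(V_n)-o(n).
\end{equation*}
The pairs $(M_n,V_n)$ are tight, and the distance between the laws of
$S_n$ and $M_n+\sqrt{V_n}Z$ tends to 0.  Hence every weak limit point
of their laws lies in $\mathcal{M}(h)$.  Since $r$ is bounded and
continuous, the lower bound follows.

\subsubsection*{Achievability}
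Take $(M,V)$ with law in $\mathcal{M}(h)$, and fix $\eps\in(0,1/4)$.
Since $\int e^{\theta t^2/2}h\gamma_1<\infty$ for all $\theta<1$, we
have $V\le1$ almost surely.  Assign the pair to class
$j=\max\{0,\lfloor V/\eps\rfloor-1\}$, and put $s_j=j\eps$.  Then
$s_j\le1-\eps$ and $0\le V-s_j<2\eps$.

For $j\ge1$ we have $V-s_j\ge\eps$, so
\begin{equation*}
p_j(t)\defeq\E\bigl[\gamma_{V-s_j}(t-M)\,\mathbf{1}_{\text{class }j}\bigr]
\end{equation*}
is bounded and continuous.  Class $j$ contributes $p_j*\gamma_{s_j}$
to the density $h\gamma_1$.  The contribution of class 0 is thus
$p_0\defeq h\gamma_1-\sum_{j\ge1}p_j*\gamma_{s_j}$, which is
continuous and nonnegative.  Choose a continuous, compactly supported
$\chi\colon\reals\to[0,1]$ with $\sum_j\int\chi p_j\ge1-\eps$.

For each $j$, let $a_j=\sqrt{1-s_j}$ and
$\kappa_j=\chi p_j/\gamma_{1-s_j}$.  Let $(X^n,Y^n)\sim u$.  Obtain
$B^n$ by flipping each coordinate of $X^n$ independently with
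probability $(1-a_j)/2$, and define
\begin{equation*}
Q\defeq\frac{a_j}{\sqrt{n}}\sum_iB_iY_i,\qquad
h_{j,n}(x,y)\defeq\E[\kappa_j(Q)\mid X^n=x,\,Y^n=y].
\end{equation*}
The measure $h_{j,n}u$ is a nonnegative combination of the conditional
laws of $(X^n,Y^n)$ given $(B^n,Q)$.  Each of these is a state.  Its
first factor has divergence $n\,r(s_j)$ from uniform.  When $Q$ is in
the support of $\chi$, its second factor has divergence $O(\log n)$,
by Stirling's formula.  The total mass of $h_{j,n}u$ is
$\E\,\kappa_j(Q)\to\int\chi p_j$.

We claim that, for all large $n$ and all $x,y$,
\begin{equation}
\sum_jh_{j,n}(x,y)\le(1+\eps)\,h(S_n(x,y)).
\label{eq:dominate}
\end{equation}
Given $(x,y)$ with $S_n(x,y)=t$, the variable $Q$ has mean $a_j^2t$
and variance $a_j^2s_j$.  It is a sum of $n$ independent terms bounded
by $1/\sqrt{n}$.  By Hoeffding's inequality, $h_{j,n}(x,y)$ decays at
a Gaussian rate in $|t|$, uniformly in $n$.  Since
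$h(t)\ge e^{-c(1+|t|)}$, \eqref{eq:dominate} holds for $t$ outside a
fixed compact interval.  By the Berry--Esseen theorem and the uniform
continuity of $\kappa_j$, uniformly in $(x,y)$,
\begin{equation*}
h_{j,n}(x,y)=\E\,\kappa_j\bigl(a_j^2t+a_j\sqrt{s_j}\,Z\bigr)+o(1)
=\frac{((\chi p_j)*\gamma_{s_j})(t)}{\gamma_1(t)}+o(1).
\end{equation*}
The second equality is Bayes' rule for Gaussians.  For $j=0$ the
convolution is omitted and there is no error term.  The main terms sum
to at most $h(t)$, and $h$ is bounded away from 0 on the compact
interval.  This proves \eqref{eq:dominate}.

By \eqref{eq:dominate}, $P_n$ is the sum of the measures
$h_{j,n}u/((1+\eps)\E_uh(S_n))$ and a nonnegative remainder of mass at
most $2\eps+o(1)$.  Split the remainder into point masses, which are
states of divergence $2n\log2$.  This expresses $P_n$ exactly as a
mixture of states, and \eqref{eq:IW} gives
\begin{equation*}
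\limsup_{n\to\infty}\frac1n\,C(X^n,Y^n)
\le\sum_j\pr\{\text{class }j\}\,r(s_j)+4\eps\log2 .
\end{equation*}
As $\eps\to0$, the right-hand side tends to
$\E\,r(V)$.\hfill\IEEEQED

\subsection{Proof of Corollary~\ref{cor:softmax}}

The minimum in \eqref{eq:common} is attained, $V\le1$ almost surely,
and $r>0$ on $[0,1)$.  So the minimum vanishes exactly when
$\mathcal{M}(h)$ contains a pair with $V=1$, that is, when
$h(t)=\E\,e^{Mt-M^2/2}$.

In that case the growth condition forces $|M|\le c$.  Then $P_n$ is a
mixture of the distributions $4^{-n}\prod_i(1+\varrho x_iy_i)$, with
$\varrho=\tanh(M/\sqrt{n})$.  Each factor $1+\varrho xy$ is the
average over $\xi=\pm1$ of
$(1+\xi\sqrt{|\varrho|}\,x)(1+\xi\operatorname{sgn}(\varrho)\sqrt{|\varrho|}\,y)$.
Hence $P_n$ is a mixture of states, each with divergence
$2n\,r(1-|\varrho|)\le2n|\varrho|\le2c\sqrt{n}$ from $u$.  By
Carath\'eodory's theorem the mixture can be taken finite, and
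\eqref{eq:IW} completes the proof.\hfill\IEEEQED

\end{document}
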